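\documentclass[onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\norm}[1]{\left\| #1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\spn}{span}

\title{A Short Proof of the Recovery Guarantees\\ for Ensembles of $K$-Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace clustering asks for the partition of a dataset according to the unknown linear subspaces from which its points were drawn. Lipor, Hong, Tan, and Balzano showed that this partition can be found by repeatedly assigning the points to random candidate subspaces and counting how often each pair is assigned together. Their main result is that the resulting affinity matrix is close to a strictly increasing function of the absolute inner products, and therefore yields correct clustering. We give a short, self-contained proof of both assertions. Monotonicity follows by reflecting each candidate independently and applying Harris's inequality to the resulting signs. This works for every nontrivial number and dimension of candidates, including cases in which a geometric step of the original proof fails. Connectedness follows by walking toward a fixed point of the sphere, with no partition or covering, and inner products between subspaces are controlled by one moment estimate. The argument also lowers the required number of neighbors from $12(24\pi)^{d-1}\log n$ to $3^{d+1}\log n$ for clusters of $n$ points in dimension $d$.
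\end{abstract}

\section{Introduction}
\label{sec:intro}

Images of several faces under changing light, or trajectories from several moving objects, are commonly modeled as points near a union of low-dimensional subspaces. Sorting such points by subspace is the task of \emph{subspace clustering}. The ensemble $K$-subspaces (EKSS) algorithm of Lipor, Hong, Tan, and Balzano \cite{lipor} does so by running the $K$-subspaces (KSS) heuristic from many random starts and recording how often two points share a cluster.

The theory in \cite{lipor} concerns EKSS-0, the version in which each run stops after its first assignment step. Its central theorem states that the EKSS-0 affinity matrix is \emph{angle preserving}: with high probability,
\begin{equation}
\label{eq:ap}
\abs{A_{i,j}-f\left(\abs{\ip{x_i}{x_j}}\right)}\le\tau\qquad\text{for all } i,j,
\end{equation}
where $f$ is strictly increasing \cite[Thm.~3]{lipor}. Correct clustering is then deduced for disjoint subspaces and for subspaces of bounded affinity \cite[Thms.~4 and~5]{lipor}. We reprove all three theorems, together with everything on which they depend.

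Our first contribution is a short proof that $f$ is strictly increasing. We compare two angles directly. After each candidate subspace is reflected at random, the difference between the two co-clustering probabilities becomes an average of covariances between nondecreasing functions of independent signs, and such covariances are nonnegative. The proof needs no description of the set of points assigned to a candidate. This matters, because the description used in \cite{lipor} is not valid in general.

Our second contribution is a short route from \eqref{eq:ap} to correct clustering. The original route uses an equal-area partition of the sphere with controlled diameters \cite{leopardi} and imports concentration estimates from \cite{heckel}. Ours uses binomial tails and the moments of one coordinate of a random unit vector.

Section~\ref{sec:related} sets up the problem and reviews earlier work, and Section~\ref{sec:ekss} recalls the algorithm. Section~\ref{sec:theory} states the guarantees and compares them with those of \cite{lipor}. Section~\ref{sec:conclusion} concludes, and the Appendix contains the proofs.

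\section{Problem Formulation \& Related Work}
\label{sec:related}

Let $\sS_1,\dots,\sS_K\subset\bR^D$ be subspaces of dimensions $d_1,\dots,d_K$ with orthonormal bases $U_1,\dots,U_K$. In the \emph{semi-random model} \cite{soltanolkotabi}, the cluster $\sX_k$ consists of $N_k$ points drawn uniformly from the unit sphere of $\sS_k$, and all $N=\sum_kN_k$ points $x_1,\dots,x_N$ are independent. We write $N_{\min}$, $N_{\max}$, and $d_{\max}$ for the extreme cluster sizes and the largest dimension. Closeness of the subspaces is measured by
\[
r_0=\max_{k\ne l}\norm{U_k^TU_l}_2
\qquad\text{or by}\qquad
\aff(\sS_k,\sS_l)=\frac{\norm{U_k^TU_l}_F}{\sqrt{\min\{d_k,d_l\}}}.
\]

\subsection{Subspace Clustering}

The closest work besides \cite{lipor} is the analysis of thresholded subspace clustering by Heckel and B\"olcskei \cite{heckel}, who build a nearest neighbor graph from exact inner products. They prove correct clustering by showing that no edge joins two clusters and that each cluster is connected. The authors of \cite{lipor} extend both steps to matrices satisfying \eqref{eq:ap}. We keep this outline, as well as the idea from \cite{heckel} of placing thresholds between the inner products within and across clusters.

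Later work treats the convergence of KSS from a spectral initialization \cite{wang} and the global minimizers of its cost function \cite{liu}. These papers do not analyze the ensemble, and we know of no proof of the EKSS-0 guarantees other than that of \cite{lipor}.

\subsection{Random Partitions and Geometric Graphs}

The function $f$ is a collision probability in the sense of locality-sensitive hashing. Such probabilities have been studied for random hyperplanes \cite{charikar} and for rules that pick the largest of several random projections \cite{eshghi,andoni}. Our proof of monotonicity starts from the observation in \cite{lipor} that only a $2\times2$ block of each candidate projection matters. We combine it with two classical devices: comparison of a configuration with its mirror image, as in two-point symmetrization \cite{baernstein}, and Harris's correlation inequality \cite{harris}. Our proof of connectedness borrows the idea of greedy forwarding from wireless networks, where each node passes a message to a neighbor closer to the destination; see, e.g., \cite{wan}.

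\section{Ensemble $K$-Subspaces}
\label{sec:ekss}

EKSS-0 \cite{lipor} takes unit vectors $x_1,\dots,x_N\in\bR^D$ and positive integers $\bar K$, $\bar d$, $B$, $q$, and $K$. We assume $\bar K\ge2$ and $\bar d<D$ throughout, since otherwise all points are always assigned together.
\begin{enumerate}
\item In each of $B$ independent runs, draw $\bar K$ independent, uniformly random $\bar d$-dimensional \emph{candidate} subspaces, with orthogonal projections $P_1,\dots,P_{\bar K}$. Assign each point $x$ to the candidate with the largest \emph{score} $x^TP_kx$.
\item Let $A_{i,j}$ be the fraction of runs in which $x_i$ and $x_j$ are \emph{co-clustered}, i.e., assigned to the same candidate.
\item Keep the $q$ largest entries in each row of $A$, breaking ties toward the smaller index, and set the rest to zero. Average the result with its transpose to obtain $\bar A$.
\item Apply spectral clustering with $K$ clusters to $\bar A$.
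\end{enumerate}

Step 3 makes sense for any \emph{affinity matrix}, by which we mean a symmetric matrix with nonnegative entries. We say that $x_i$ \emph{selects} $x_j$ if entry $(i,j)$ is kept in row $i$, and we let $G$ be the graph whose edges are the positive entries of $\bar A$. There are \emph{no false connections} (NFC) if every point selects only points of its own cluster. As in \cite{lipor,heckel}, we establish \emph{correct clustering} by showing that the connected components of $G$ are $\sX_1,\dots,\sX_K$. In that case the kernel of the graph Laplacian is spanned by the cluster indicators, and spectral clustering returns the true partition \cite{luxburg}.

\section{Recovery Guarantees}
\label{sec:theory}

We first treat arbitrary angle preserving matrices and then specialize to EKSS-0. Theorems~\ref{thm:ap}--\ref{thm:affinity} carry the same numbers as their counterparts in \cite{lipor}.

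\subsection{Guarantees for Angle Preserving Matrices}

\begin{definition}[Angle preserving \cite{lipor}]
Let $f:\bR_+\to\bR_+$ be strictly increasing. We call an affinity matrix \emph{$\tau$-angle preserving} with respect to $f$ when it satisfies \eqref{eq:ap}.
\end{definition}

We use this property only through the following comparison. If $2\tau\le f(s)-f(t)$, then
\begin{equation}
\label{eq:compare}
\abs{\ip{x_i}{x_j}}>s,\quad \abs{\ip{x_i}{x_l}}\le t
\qquad\Longrightarrow\qquad
A_{i,j}>f(s)-\tau\ge f(t)+\tau\ge A_{i,l}.
\end{equation}
The first hypothesis alone already gives $A_{i,j}>0$. For the next theorem, define
\[
C_1=\frac12\left[f\Big(\frac{1+r_0}{2}\Big)-f(r_0)\right],
\qquad
C_2=\min_{1\le d\le d_{\max}}\frac12\left[f\Big(\frac{1}{2\sqrt d}\Big)-f\Big(\frac{2}{5\sqrt d}\Big)\right],
\]
and let $p_0$ be the minimum over $1\le d\le d_{\max}$ of $\bP\{\abs{\ip{a}{e_1}}>(1+r_0)/2\}$, where $a$ is uniform on $\bS^{d-1}$. Then $C_2>0$, and $C_1,p_0>0$ whenever $r_0<1$.

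\begin{theorem}[No false connections]
\label{thm:nfc}
In the semi-random model, the following hold.
\begin{enumerate}
\item[(a)] If $r_0<1$ and $q\le p_0N_{\min}/2$, then with probability at least $1-\sum_kN_ke^{-p_0^2(N_k-1)/2}$, every $C_1$-angle preserving matrix has NFC.
\item[(b)] If $\max_{k\ne l}\aff(\sS_k,\sS_l)\le1/(15\log N)$ and $q\le N_{\min}/4$, then with probability at least $1-1/N-\sum_kN_ke^{-(N_k-1)/8}$, every $C_2$-angle preserving matrix has NFC.
\end{enumerate}
\end{theorem}

Once false connections are excluded, each cluster can be examined separately in the coordinates of its own subspace.

\begin{theorem}[Connectedness]
\label{thm:conn}
Let $d\ge2$ and $1\le q<n$, and let $a_1,\dots,a_n$ be independent and uniform on $\bS^{d-1}$. There is a constant $C(d,n,q,f)>0$ such that, with probability at least $1-2n\exp(-q/3^d)$, the graph $G$ of every $C(d,n,q,f)$-angle preserving matrix for these points is connected.
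\end{theorem}

\subsection{Guarantees for EKSS-0}

We now state the main theorem. It places no distributional assumption on the data.

\begin{theorem}[EKSS-0 preserves angles]
\label{thm:ap}
There is a strictly increasing $f:\bR_+\to\bR_+$, depending only on $\bar K$, $\bar d$, and $D$, with the following property. For any unit vectors $x_1,\dots,x_N$ and any $\tau>0$, the matrix $A$ formed by EKSS-0 is $\tau$-angle preserving with respect to $f$ with probability at least $1-N(N-1)e^{-2\tau^2B}$.
\end{theorem}

Each entry of $A$ is an average of independent indicators, so the content of the theorem lies in the next lemma.

\begin{lemma}[Monotonicity of co-clustering]
\label{lem:mono}
The probability that unit vectors $x,y$ are co-clustered in one run equals $f(\abs{\ip xy})$ for a strictly increasing function $f$.
\end{lemma}

With this $f$, Theorems~\ref{thm:nfc}--\ref{thm:ap} give the two recovery guarantees. In both, $C_3>0$ depends only on $d_{\max}$, $N_{\min}$, and $f$, and the probability is over the data and the candidates.

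\begin{theorem}[Correct clustering for disjoint subspaces]
\label{thm:disjoint}
In the semi-random model, suppose that $r_0<1$. Let $\rho\in[0,1)$ and $N_{\min}\ge N_0:=(2/p_0)^{1/(1-\rho)}$, and let $3^{d_{\max}+1}\log N_{\max}\le q\le N_{\min}^\rho$. Then EKSS-0 clusters correctly with probability at least
\[
1-\sum_{k=1}^K\left(N_ke^{-c_1(N_k-1)}+2N_k^{-2}\right)-N(N-1)e^{-2B\min\{C_1,C_3\}^2},
\qquad c_1=p_0^2/2.
\]
\end{theorem}

\begin{theorem}[Correct clustering for subspaces of bounded affinity]
\label{thm:affinity}
In the semi-random model, suppose that
\[
\max_{k\ne l}\aff(\sS_k,\sS_l)\le\frac1{15\log N},
\]
and let $3^{d_{\max}+1}\log N_{\max}\le q\le N_{\min}/4$. Then EKSS-0 clusters correctly with probability at least
\[
1-\frac1N-\sum_{k=1}^K\left(N_ke^{-(N_k-1)/8}+2N_k^{-2}\right)-N(N-1)e^{-2B\min\{C_2,C_3\}^2}.
\]
\end{theorem}

\subsection{Discussion of Results}
\label{sec:discussion}

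\emph{Strength of the guarantees.}
The exponent $2\tau^2B$ in Theorem~\ref{thm:ap} improves on $2\sqrt{\log2}\,\tau^2B$ in \cite{lipor}. In Theorems~\ref{thm:disjoint} and~\ref{thm:affinity}, the factor $3^{d_{\max}+1}$ replaces $12(24\pi)^{d_{\max}-1}$. In Theorem~\ref{thm:affinity}, $N_{\min}/4$ replaces $N_{\min}/6$ and $1/N$ replaces $10/N$. As in \cite{lipor}, the constants $C_1,C_2,C_3$ are half-increments of $f$. We evaluate $f$ at different points for $C_2$ and $C_3$, but these constants depend on no additional parameters. The variants for noisy, incomplete, and dimension-reduced data \cite[Thms.~6--8]{lipor} are not treated here.

Two details of the original statements need comment. First, the term $2N_k^{-2}$ appears with the opposite sign in \cite[Thm.~5]{lipor}. This is a misprint, and we use the sign given by the proof there. Second, $N_0$ and $c_1$ in Theorem~\ref{thm:disjoint} depend on $r_0$. They also do in the proof of \cite[Thm.~4]{lipor}, although its statement does not say so, and some such dependence is necessary. To see this, take two planes in $\bR^4$ with both principal angles equal to $\eta$, draw $n$ points from each, and fix $q\ge2$. As $\eta\to0$, the data converge in law to $2n$ independent points on one circle. The probability that the nearest neighbor of $x_1$ lies in the wrong plane thus tends to $n/(2n-1)>1/2$. For each $\eta>0$, that neighbor is joined to $x_1$ in $G$ with probability tending to one as $B\to\infty$.

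\emph{Why the shape of the cells should be avoided.}
The proof of \cite[Lemma~3]{lipor} fixes the candidates and rotates the two points within their plane. It asserts that the part of this plane assigned to a given candidate is one pair of antipodal sectors, computes the conditional co-clustering probability from this description, and differentiates. The assertion holds if $\bar K=2$ or $\bar d=1$, but can fail otherwise. In $\bR^4$, take the candidates
\[
\spn\left(\sqrt3e_1+e_3,\ \sqrt3e_2+e_4\right),\qquad \spn(e_1,e_3),\qquad \spn(e_2,e_3).
\]
Their scores at $e_1\cos\alpha+e_2\sin\alpha$ are $3/4$, $\cos^2\alpha$, and $\sin^2\alpha$. The first candidate wins when $\alpha\in(\pi/6,\pi/3)\cup(2\pi/3,5\pi/6)$ modulo $\pi$, which gives two pairs of sectors. A uniformly rotated pair of points at angle $\theta$ lies in this set with probability $0$ for $\theta=\pi/4$ and $1/3$ for $\theta=\pi/2$. The conditional probability is therefore not decreasing, and this persists under small perturbations of the candidates. Our proof randomizes the candidates separately and so uses their independence, which a common rotation does not.

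\emph{What has been removed.}
For monotonicity, one covariance inequality replaces the description of the cells, the closed-form probability, and its derivative. For connectedness, \cite{lipor,heckel} need the partition theorem of \cite{leopardi} and explicit upper and lower estimates for spherical caps. We need only the inequality $\sin3u\le3\sin u$. For NFC, \cite{lipor} uses a separate order statistic calculation in the disjoint case and cites \cite[App.~C]{heckel} in the other. Here both cases share one binomial bound, and the remaining estimates are proved in a few lines.

\section{Conclusion}
\label{sec:conclusion}

We have given an elementary proof that EKSS-0 preserves angles and recovers a union of subspaces, valid for all $\bar K\ge2$ and $1\le\bar d<D$. Two questions raised by \cite{lipor} remain. An explicit choice of $B$ requires quantitative lower bounds on the increments of $f$, for which identity \eqref{eq:cov} below may be a starting point. Ensembles with further KSS iterations appear to need a different idea, since their candidates are no longer independent or invariant under reflection.

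\appendix[Proofs of Theoretical Results]

Besides the inequalities of Markov, Jensen, and Minkowski, we use two standard facts.

\emph{Hoeffding's inequality} \cite{hoeffding}. If $Y$ is binomial with $n$ trials and $u>0$, then each of the events $Y-\bE Y\ge nu$ and $Y-\bE Y\le-nu$ has probability at most $e^{-2nu^2}$.

\emph{Harris's inequality} \cite{harris}. If $\eps$ is uniform on $\{\pm1\}^n$ and $g,h$ are nondecreasing in each coordinate, then $\bE[g(\eps)h(\eps)]\ge\bE g(\eps)\,\bE h(\eps)$. For $n=1$, the difference of the two sides is $\frac14(g(1)-g(-1))(h(1)-h(-1))\ge0$. The general case follows by averaging out one coordinate at a time, which preserves monotonicity.

\subsection{Proof of Theorem~\ref{thm:nfc}}

Fix $x_i\in\sX_k$. In each case we choose thresholds $s>t$ and a number $p$ with $q\le pN_k/2$ such that
\begin{equation}
\label{eq:within}
\bP\{\abs{\ip{a}{e_1}}>s\}\ge p\qquad\text{for $a$ uniform on }\bS^{d_k-1}.
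\end{equation}
Given $x_i$, the number of other points $x_j\in\sX_k$ with $\abs{\ip{x_i}{x_j}}>s$ is binomial with $N_k-1$ trials and success probability at least $p$. Since $q-1\le p(N_k-1)/2$, Hoeffding's inequality shows that there are at least $q$ such points, except with probability $e^{-p^2(N_k-1)/2}$. If in addition
\begin{equation}
\label{eq:across}
\abs{\ip{x_i}{y}}\le t\qquad\text{for every data point }y\notin\sX_k,
\end{equation}
then by \eqref{eq:compare}, $x_i$ selects only points of $\sX_k$ whenever $2\tau\le f(s)-f(t)$. It remains to verify \eqref{eq:within} and \eqref{eq:across}, and to take a union bound over $i$.

\textbf{Case (a).} Take $s=(1+r_0)/2$, $t=r_0$, and $p=p_0$. Both conditions hold by definition.

\textbf{Case (b).} Write $d=d_k$, and take $s=1/(2\sqrt d)$, $t=2/(5\sqrt d)$, and $p=1/2$. Represent $a$ as $g/\norm g_2$, where $g=(g_1,g')$ is standard Gaussian in $\bR\times\bR^{d-1}$. The density of $\abs{g_1}$ is less than one, so
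\[
\bP\{\abs{\ip a{e_1}}\le s\}
=\bP\left\{\abs{g_1}\le\frac{\norm{g'}_2}{\sqrt{4d-1}}\right\}
\le\frac{\bE\norm{g'}_2}{\sqrt{4d-1}}
\le\sqrt{\frac{d-1}{4d-1}}<\frac12.
\]
This proves \eqref{eq:within}.

For \eqref{eq:across} we may assume $K\ge2$. Then $N\ge8q\ge8$, so $m:=\lceil\frac32\log N\rceil\le2\log N$. For any fixed $v\in\bR^d$,
\begin{equation}
\label{eq:moment}
\bE\ip av^{2m}=\norm v_2^{2m}\prod_{j=0}^{m-1}\frac{2j+1}{d+2j}\le\left(\frac{m\norm v_2^2}{d}\right)^m.
\end{equation}
Here the product is $\bE g_1^{2m}/\bE\norm g_2^{2m}$, and the inequality holds because $1,3,\dots,2m-1$ have arithmetic mean $m$. Let $x_i=U_ka$ and $y=U_lb\in\sX_l$ with $l\ne k$, and let $M=U_k^TU_l$ have rows $M_1,\dots,M_d$. Applying \eqref{eq:moment} to $a$, then Minkowski's inequality, then \eqref{eq:moment} in dimension $d_l$ to $b$, we obtain
\[
\left(\bE\ip{x_i}y^{2m}\right)^{1/m}
\le\frac md\left(\bE\norm{Mb}_2^{2m}\right)^{1/m}
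\le\frac md\sum_{j=1}^d\left(\bE\ip b{M_j}^{2m}\right)^{1/m}
\le\frac{m^2\norm M_F^2}{d\,d_l}
\le\frac{m^2\aff(\sS_k,\sS_l)^2}{d}.
\]
The last expression is at most $4/(225d)=(t/3)^2$. Markov's inequality gives $\bP\{\abs{\ip{x_i}y}>t\}\le3^{-2m}\le N^{-3}$. Hence \eqref{eq:across} holds for all $i$, except with probability $1/N$. \qed

\subsection{Proof of Theorem~\ref{thm:conn}}

Identify antipodal points of the sphere and use the geodesic distance $\angle(a,b)=\arccos\abs{\ip ab}$. An open ball of radius $r\le\pi/2$ has probability $\mu(r)$ proportional to $\int_0^r\sin^{d-2}u\,du$. Choose $r\in(0,\pi/6)$ with $(n-1)\mu(3r)=q/3$, and set
\[
C(d,n,q,f)=\tfrac12\left[f(\cos2r)-f(\cos3r)\right]>0.
\]
Since $\sin3u\le3\sin u$, we have $\mu(3r)\le3^{d-1}\mu(r)$, and so $(n-1)\mu(r)\ge q/3^d$.

Fix a point $o$ of the sphere. If $\angle(a_i,o)\ge r$, let $c_i$ be the point at distance $r$ from $a_i$ on a shortest path to $o$. Consider the following events for each $i$.
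\begin{enumerate}
\item[(i)] The number $Y_i$ of other samples at distance less than $3r$ from $a_i$ is less than $q$.
\item[(ii)] If $\angle(a_i,o)\ge r$, then another sample lies at distance less than $r$ from $c_i$.
\end{enumerate}
Given $a_i$, the count $Y_i$ is binomial with mean $q/3$, so (i) fails with probability at most $e^{-q}\bE e^{Y_i}\le e^{-q+(e-1)q/3}\le e^{-q/3}$. Event (ii) fails with probability at most $(1-\mu(r))^{n-1}\le\exp(-q/3^d)$. Thus both hold for all $i$ with the stated probability. Assume that they do.

Any two samples with $\angle(a_i,a_j)<2r$ are then adjacent in $G$. Indeed, by \eqref{eq:compare}, $A_{i,j}$ is positive and exceeds $A_{i,l}$ whenever $\angle(a_i,a_l)\ge3r$. By (i), at most $q$ indices $l$ remain, counting $i$ and $j$, so $a_i$ selects $a_j$.

If $\angle(a_i,o)\ge r$, the sample $a_j$ supplied by (ii) satisfies
\[
\angle(a_i,a_j)<2r\qquad\text{and}\qquad\angle(a_j,o)<r+\angle(c_i,o)=\angle(a_i,o).
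\]
It is therefore a neighbor of $a_i$ that is strictly closer to $o$. Repeating this step leads from any sample to one at distance less than $r$ from $o$. Any two samples of the latter kind are adjacent, so $G$ is connected. \qed

\subsection{Proof of Theorem~\ref{thm:ap}}

By Lemma~\ref{lem:mono}, proved next, $BA_{i,j}$ is binomial with $B$ trials and success probability $f(\abs{\ip{x_i}{x_j}})$. Apply Hoeffding's inequality to both tails for each of the $N(N-1)/2$ pairs $i<j$. On the diagonal, $A_{i,i}=1=f(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:mono}}

The law of the candidates is orthogonally invariant, and $x$ and $-x$ have the same scores. The co-clustering probability is therefore a function $f$ of $\abs{\ip xy}\in[0,1]$, which we extend by $f(t)=t$ for $t>1$. The scores of a fixed unit vector are independent beta variables, so ties have probability zero. By symmetry, $f(\abs{\ip xy})$ is $\bar K$ times the probability that candidate $1$ has the strictly largest score at both $x$ and $y$.

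\textbf{Random signs.}
The score of candidate $k$ at $v_\alpha=e_1\cos\alpha+e_2\sin\alpha$ is
\[
m_k(\alpha)+(P_k)_{12}\sin2\alpha,
\qquad\text{where}\quad m_k(\alpha)=(P_k)_{11}\cos^2\alpha+(P_k)_{22}\sin^2\alpha.
\]
Reflecting one candidate by $e_2\mapsto-e_2$ preserves the joint law of the candidates, fixes $m_k$, and changes the sign of $(P_k)_{12}$. The scores therefore have the same joint law as
\[
S_k(\alpha)=m_k(\alpha)+\eps_kb_k\sin2\alpha,
\qquad b_1=\abs{(P_1)_{12}},\qquad b_k=-\abs{(P_k)_{12}}\quad(k>1),
\]
where $\eps$ is uniform on $\{\pm1\}^{\bar K}$ and independent of $P=(P_1,\dots,P_{\bar K})$. For fixed $P$, let $w_\alpha(\eps)$ be the indicator that $S_1(\alpha)>S_k(\alpha)$ for all $k>1$. Then $w_{-\alpha}(\eps)=w_\alpha(-\eps)$. Moreover, $w_\alpha$ is nondecreasing in each sign when $0<\alpha<\pi/2$.

\textbf{Monotonicity.}
Given $0\le\theta<\theta'\le\pi/2$, put $\alpha=(\theta'+\theta)/2$ and $\beta=(\theta'-\theta)/2$, so that $0<\beta\le\alpha<\pi/2$. The vector $v_\alpha$ makes angle $\theta$ with $v_\beta$ and angle $\theta'$ with $v_{-\beta}$. Hence
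\begin{equation}
\label{eq:cov}
f(\cos\theta)-f(\cos\theta')=\bar K\,\bE_P\,\bE_\eps\Big[w_\alpha(\eps)\big(w_\beta(\eps)-w_\beta(-\eps)\big)\Big].
\end{equation}
Both factors are nondecreasing in $\eps$, and the second has mean zero. By Harris's inequality, the inner expectation is nonnegative for every $P$.

\textbf{Strictness.}
Fix $0<\delta<\min\{\beta,\pi/2-\alpha\}$ and a $(\bar d-1)$-dimensional subspace $V$ orthogonal to $e_1$ and $e_2$, which exists since $\bar d<D$. Let candidate $1$ be $\spn(v_\delta)+V$, and let all the others be $\spn(e_1)+V$. Then $S_1(u)=\cos^2(u-\eps_1\delta)$, while $S_k(u)=\cos^2u$ for $k>1$. For $u\in\{\alpha,\beta\}$, each difference $S_1(u)-S_k(u)$ is thus nonzero and has the sign of $\eps_1$. These finitely many strict inequalities persist on a neighborhood of this $P$, which has positive probability. On that neighborhood, $w_\alpha$ and $w_\beta$ both equal the indicator of $\eps_1=1$, so the inner expectation in \eqref{eq:cov} is $1/2$. Hence $f(\cos\theta)>f(\cos\theta')$. \qed

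\subsection{Proof of Theorems~\ref{thm:disjoint} and~\ref{thm:affinity}}

Let $C_3$ be the minimum of $1$ and the finitely many constants $C(d,n,q',f)$ with $2\le d\le d_{\max}$ and $1\le q'<n\le e^{N_{\min}}$. Since $\log N_{\max}\le q<N_{\min}$, these include $C(d_k,N_k,q,f)$ for every $k$ with $d_k\ge2$.

For Theorem~\ref{thm:disjoint}, put $\tau=\min\{C_1,C_3\}$. The choice of $N_0$ gives $q\le N_{\min}^\rho\le p_0N_{\min}/2$, so Theorem~\ref{thm:nfc}(a) applies. For Theorem~\ref{thm:affinity}, put $\tau=\min\{C_2,C_3\}$ and use Theorem~\ref{thm:nfc}(b). In either case, apply Theorem~\ref{thm:ap} conditionally on the data. Apply Theorem~\ref{thm:conn} to each cluster with $d_k\ge2$, where its failure probability is at most $2N_k\exp(-q/3^{d_k})\le2N_k^{-2}$. By a union bound, all these conclusions hold together with the claimed probability.

On this event, $A$ is $\tau$-angle preserving and has NFC. No edge of $G$ joins different clusters, and the restriction of $G$ to $\sX_k$ is the graph obtained by thresholding the corresponding principal submatrix of $A$. For $d_k\ge2$, this graph is connected by Theorem~\ref{thm:conn}. For $d_k=1$, the points of $\sX_k$ agree up to sign, so the submatrix consists of ones and every point selects the point of smallest index. Thus the components of $G$ are exactly $\sX_1,\dots,\sX_K$. \qed

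\end{document}
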